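# How Many Premises Do Inference Rules Need for Approximate Probabilistic Deduction under Taxonomic Knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz proved that inference rules with boundedly many probabilistic premises are globally incomplete over conjunctive events. He also observed that his counterexample can be overcome if provisional results may mention propositional events. We determine how many premises are needed when such results are allowed, derivations have any length, and completeness is required only up to a fixed additive tolerance $0<\varepsilon\le 1/8$ in the constraints. Consider all knowledge-bases over conjunctive events that extend a given taxonomy by taxonomic and probabilistic formulas. The answer depends only on the breadth $b$ of the taxonomy, the largest number of basic events that it leaves logically independent. Deducing bounds takes $\Theta(b)$ premises per rule, so iteration saves at most a constant factor over a single step. Detecting a contradiction takes $\Theta(b)$ premises with conjunctive provisional results, $\Theta(\log b)$ with unconditional propositional ones, and $\Theta(\log b/\log\log b)$ with conditional propositional ones. In particular, all sound rules that read up to a certain constant fraction of the probabilistic formulas may stall at the lower bound 0.01 when 0.98 is entailed.

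## 1 INTRODUCTION

Interval bounds on conditional probabilities are a standard way to express uncertain knowledge. Their consequences can be computed globally, by linear programming, or locally, by iterating inference rules that each read a few formulas (see, for example, [3], [5], and [18]). Local derivations explain their results and can be interrupted at any time. The basic question is how much they lose. Haddawy and Frisch [6] already asked whether their rules could be extended to a complete convergent system.

Lukasiewicz [12, 13] gave a negative result for conjunctive events. If $n$ exclusive events each have probability at least $1/n$, then each has probability exactly $1/n$. Rules with few premises cannot find this out, because conjunctions cannot record partial sums. He concluded that probabilistic semantics seems to be at odds with the modularity of inference rules.

Two objections to this conclusion remain. First, as he points out, disjunctions can record the partial sums, and rules such as those in [5] do use propositional events. Second, the example depends on the exact numbers: its probabilistic formulas become vacuous when they are relaxed by $1/n$. One may therefore hope that local rules over propositional events find every conclusion that survives a small error in the input. One may also ask how taxonomic knowledge, which [12] uses to reduce incompleteness, affects this hope.

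We answer both questions for a fixed additive tolerance $0<\varepsilon\le1/8$. We count only probabilistic premises, so a rule may consult the whole taxonomy. Our bounds are worst-case bounds over the conjunctive knowledge-bases that contain a given taxonomy of breadth $b$. These may also contain further taxonomic formulas.

Our first contribution is that deduction needs $\Theta(b)$ premises per rule. This many suffice in a single step. A small constant fraction of $b$ does not suffice, whatever sound rules and propositional events are used, and however long the derivation is. Thus the question of [6] has a negative answer for rules of bounded arity, with an error arbitrarily close to 1.

Our second contribution is that refutation is exponentially more local than deduction. Two explicit rules with $O(\log b/\log\log b)$ premises refute every knowledge-base that is unsatisfiable beyond the tolerance. Hence, a bound that no such rule can deduce may still be established by assuming the opposite.

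Our third contribution is that this rate is optimal among all sound rules. We also find the optimal rates for two smaller languages of provisional results. They show that both disjunction and conditioning help, even when the input has only unconditional bounds on basic events.

The closest earlier results are those in [12, 13]. Complete local deduction is known for special structures, such as trees with point probabilities [14]. Finite axiomatizability has been studied for comparative probability [10] and for majorities [16]. That work concerns exact representability, and does not measure the accuracy of iterated interval rules. Our $O(b)$ bound adapts the sampling argument for sparse strategies in games [2, 11, 15]. Our refutations use the amplification idea of Valiant [20]. The set system behind our lower bounds is familiar from pathological submeasures [17].

Section 2 fixes the framework, and Section 3 states the main theorem. Section 4 describes the hard knowledge-bases. Sections 5 and 6 prove the upper and lower bounds. Section 7 discusses consequences and limits, and Section 8 concludes.

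## 2 TECHNICAL PRELIMINARIES

We use the framework of [12]. Fix a finite set of *basic events*. A *world* is a set of basic events, namely those that are true in it. A *propositional event* is a Boolean combination of basic events. We identify it with its set of worlds and write $1_G$ for the indicator of $G$. The *conjunctive events* are $\bot$, $\top$, and the conjunctions of basic events. We write $GH$ for $G\wedge H$ and $[n]$ for $\{1,\dots,n\}$.

A *taxonomy* $TKB$ is a set of implications $G\to H$ between conjunctive events. Its worlds are those satisfying all the implications. They are closed under intersection. Events $E_1,\dots,E_d$ are *independent* under $TKB$ if all $2^d$ combinations of their truth values occur in worlds of $TKB$. The *breadth* of $TKB$ is the largest number of independent basic events. A tree of classes with disjoint siblings has breadth at most 1. The breadth of the empty taxonomy is the number of basic events. Adding implications never increases the breadth.

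A *probabilistic formula* $(H|G)[u_1,u_2]$, with propositional events $G,H$ and $u_1,u_2\in[0,1]$, has the two *gambles*

$$1_{GH}-u_1 1_G\qquad\text{and}\qquad u_2 1_G-1_{GH}.$$

A probability distribution $Pr$ on worlds satisfies the formula if both gambles have nonnegative expectation. Gambles take values in $[-1,1]$. A *scaled gamble* is a positive multiple of a gamble. We often use the following fact:

$$\text{A scaled gamble has at most one positive and at most one negative value.}\tag{1}$$

A *knowledge-base* $KB$ consists of a taxonomy and finitely many probabilistic formulas over conjunctive events. Let $W$ be the set of worlds of its taxonomy. An *$\varepsilon$-model* of $KB$ is a distribution on $W$ under which every gamble of $KB$ has expectation at least $-\varepsilon$. For formulas with $G=\top$, this widens the interval by $\varepsilon$ on each side.

We say that $KB$ *$\varepsilon$-entails* a formula if all its $\varepsilon$-models satisfy that formula. It is *$\varepsilon$-unsatisfiable* if it has no $\varepsilon$-model. For $\varepsilon=0$, these are the usual notions of model, logical consequence, and unsatisfiability.

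A *$k$-derivation* from $KB$, where $k\ge1$, is a finite sequence of probabilistic formulas. Each one belongs to $KB$ or is a logical consequence of the taxonomy and at most $k$ earlier ones. This includes the derivations of every system of sound rules with at most $k$ probabilistic premises. The formulas that are neither in $KB$ nor last are the *provisional results*. A *$k$-refutation* is a $k$-derivation of $(\bot|\top)[1,1]$, whose first gamble is the constant $-1$.

The first lemma is Farkas' lemma for the cone of nonnegative measures on $W$.

**Lemma 2.1** *Let $g,g_1,\dots,g_m$ be real functions on $W$. Then $g$ has nonnegative expectation under every distribution under which all $g_j$ do iff $g\ge\sum_j\lambda_jg_j$ on $W$ for some $\lambda_j\ge0$.*

The second lemma expresses the known link between closure systems and VC dimension (compare [1]).

**Lemma 2.2** *Under a taxonomy of breadth $b$, at most $b$ conjunctive events are independent.*

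**Proof.** Let $E_1,\dots,E_d$ be independent. Choose a world $w$ of the taxonomy that satisfies all of them, and worlds $w_i$ that satisfy all except $E_i$. Let $B_i$ be a basic event in $E_i$ that is false in $w_i$. For $x\subseteq[d]$, the world $w\cap\bigcap_{i\notin x}w_i$ makes $B_i$ true exactly for $i\in x$. So $d\le b$. □

## 3 PREMISE COMPLEXITY

Let $\mathcal L$ be a language for provisional results. We consider all knowledge-bases that contain $TKB$ and have the same basic events.

- $\mathrm{ded}_{\mathcal L}(TKB,\varepsilon)$ is the least $k$ such that, from each satisfiable one, every $\varepsilon$-entailed formula over conjunctive events has a $k$-derivation with provisional results in $\mathcal L$.
- $\mathrm{ref}_{\mathcal L}(TKB,\varepsilon)$ is the least $k$ such that each $\varepsilon$-unsatisfiable one has a $k$-refutation with provisional results in $\mathcal L$.

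The rules remain exactly sound. The tolerance only limits which conclusions they must find.

**Theorem 3.1** *Fix $0<\varepsilon\le1/8$. For every taxonomy of sufficiently large breadth $b$, these numbers have the orders given in Table 1. The implied constants depend only on $\varepsilon$.*

Table 1: Number of Premises per Rule

| Provisional results | Deduction | Refutation |
|---|---|---|
| conditional, over conjunctive events | $\Theta(b)$ | $\Theta(b)$ |
| unconditional ($G=\top$), over propositional events | $\Theta(b)$ | $\Theta(\log b)$ |
| conditional, over propositional events | $\Theta(b)$ | $\Theta(\log b/\log\log b)$ |

The proof is completed at the end of Section 6.

## 4 EXAMPLE

Suppose that each of $n$ symptoms occurs in at least 1% of a population, that each symptom implies illness, and that nobody has more than $n/98$ symptoms. Counting symptoms shows that at least 98% of the population is ill. One probabilistic formula alone gives 1%. We shall see that, for large $n$, local deduction never improves on 1%.

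In general, take any taxonomy with independent basic events $B_1,\dots,B_n,C$. Let $KB(n,\alpha,p)$ extend it by

$$B_i\to C\quad(i\in[n]),\qquad \bigwedge_{i\in x}B_i\to\bot\quad(x\subseteq[n],\ |x|>pn),\qquad (B_i|\top)[\alpha,1]\quad(i\in[n]).$$

All its worlds satisfy $\sum_i1_{B_i}\le pn\,1_C$. Hence every $\varepsilon$-model satisfies

$$Pr(C)\ge(\alpha-\varepsilon)/p.\tag{2}$$

In particular, $KB(n,1/3,1/6)$ is $\varepsilon$-unsatisfiable for $\varepsilon<1/6$.

## 5 THE INFERENCE RULES

In this section, $0<\varepsilon\le1$, and the taxonomy of $KB$ has breadth at most $b$, where $b\ge1$.

We use the uniform law of large numbers in the following form [21, Theorem 8.3.23]. For a class of sets of VC dimension at most $b$ and $m$ independent samples, the expected maximum deviation between relative frequency and probability is at most $c_0\sqrt{b/m}$. Here $c_0$ is an absolute constant.

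**Lemma 5.1** *Let $g^*$ be a convex combination of gambles of $KB$, and let $\eta>0$. There are $m=\lceil4c_0^2b/\eta^2\rceil$ gambles of $KB$, possibly repeated, whose average is at most $g^*+\eta$ on $W$.*

**Proof.** Draw $g_1,\dots,g_m$ independently according to the coefficients of $g^*$. Each gamble is the expectation of $1_E-1_{E'}$ for a random pair of conjunctive events: replace the term $u1_G$ by $1_G$ with probability $u$, and by $1_\bot$ otherwise. Draw such a pair $(E_j,E_j')$ independently for each $g_j$.

Each world defines the set of conjunctive events true in it. By Lemma 2.2, these sets form a class of VC dimension at most $b$. Applying the cited bound to the $E_j$ and to the $E_j'$ gives

$$\mathbb E\max_{w\in W}\Big|\frac1m\sum_j\big(1_{E_j}(w)-1_{E'_j}(w)\big)-g^*(w)\Big|\le2c_0\sqrt{b/m}\le\eta.$$

By Jensen's inequality, the same bound holds with $g_j$ in place of $1_{E_j}-1_{E_j'}$. Some outcome therefore has the required property. □

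**Theorem 5.2** *Every formula that $KB$ $\varepsilon$-entails is a logical consequence of the taxonomy and $O(b/\varepsilon^2)$ probabilistic formulas of $KB$.*

**Proof.** Let $g$ be one of the two gambles of the formula. By Lemma 2.1, either $g\ge0$ on $W$, or $g\ge\Lambda(g^*+\varepsilon)$ for some $\Lambda>0$ and some convex combination $g^*$ of gambles of $KB$. Apply Lemma 5.1 with $\eta=\varepsilon$. □

For refutations, we can do much better. For events $T\subseteq U$ and $r>0$, let

$$[T,U,r]=\begin{cases}r&\text{on }T,\\0&\text{on }U\setminus T,\\-1&\text{outside }U.\end{cases}$$

This is a scaled gamble of $(T\,|\,T\vee\neg U)[1/(r+1),1]$, which says that $r\,Pr(T)\ge Pr(\neg U)$. We write $[T,U,r]$ for this formula too. The two rules are as follows.

- THRESHOLD: Take one gamble from each of $k$ premises. Let $A$ be the event that their average exceeds $-\varepsilon/4$. Deduce $[A,A,4/\varepsilon]$.

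- AMPLIFICATION: From $[T_j,U_j,r]$ for $j\in[k]$, where $r\le k-3$, deduce $[T,U,rk/(k-1)]$. Here $U$ holds iff at least one $T_j$ or at least two $U_j$ hold, and $T$ holds iff at least two $T_j$ or at least four $U_j$ hold.

THRESHOLD is sound because its conclusion dominates $4/\varepsilon$ times the average. For AMPLIFICATION, the sum of the premises is at most $-(k-1)$ outside $U$, at most $r-(k-3)\le0$ outside $T$, and at most $rk$ everywhere. So the conclusion dominates this sum divided by $k-1$.

**Theorem 5.3** *Fix $\varepsilon$, and let $b\to\infty$. Every $\varepsilon$-unsatisfiable $KB$ has*

*a) a $k$-refutation with $k=(1+o(1))\log_2b/\ln\ln b$, and*

*b) a $k$-refutation with $k=O(\log b)$ and unconditional provisional results.*

**Proof.** By Lemma 2.1, applied to $g=-1$, some convex combination of gambles of $KB$ is below $-\varepsilon$ on $W$. Lemma 5.1 gives a list of $m=O(b/\varepsilon^2)$ gambles whose average is at most $-\varepsilon/2$ on $W$. Their values divide $W$ into at most $3^m$ classes. Put $t=\lceil\log_2m\rceil=\log_2b+O(1)$.

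a) Apply THRESHOLD to $k$ independent uniform draws from the list. By Hoeffding's inequality [9], a fixed world of $W$ lies in $A$ with probability at most $\delta_0^2$, where $\delta_0=e^{-k\varepsilon^2/64}$. For $k$ large in terms of $\varepsilon$, we have $k^2\delta_0\le1/3$.

Now perform $t$ rounds. Each applies AMPLIFICATION to $k$ independent copies of the preceding random derivation. Suppose that a world lies in each $U_j$ with probability at most $\delta$, and in each $T_j$ with probability at most $\delta^2$. Then it lies in $U$ and in $T$ with probabilities at most

$$\Big(k+\tbinom k2\Big)\delta^2\le k^2\delta^2\qquad\text{and}\qquad\Big(\tbinom k2+\tbinom k4\Big)\delta^4\le(k^2\delta^2)^2,$$

respectively. Thus the hypothesis is preserved with $\delta_{i+1}=k^2\delta_i^2$, and

$$k^2\delta_t=(k^2\delta_0)^{2^t}\le3^{-m}.$$

Within $W$, the last event $U$ is a union of classes, and the expected number of classes in it is below 1. For some outcome it contains none. The last formula is then $-1$ throughout $W$, and the contradiction follows.

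All rounds are permitted if $(4/\varepsilon)(k/(k-1))^t\le k-3$. This holds when

$$t\le(k-1)\ln\big(\varepsilon(k-3)/4\big),$$

which is true for a suitable $k=(1+o(1))\log_2b/\ln\ln b$.

b) THRESHOLD yields $Pr(A)\ge\varepsilon/(4+\varepsilon)\ge\varepsilon/5$. Replace AMPLIFICATION by the following rule: from $Pr(A_j)\ge a$ for $j\in[k]$, deduce $Pr(A)\ge a-1/k$, where $A$ holds iff at least two $A_j$ hold. It is sound because $\frac1k\sum_j1_{A_j}\le1_A+1/k$. The recursion $\delta_{i+1}=k^2\delta_i^2$ still applies, so some outcome has $A\cap W=\emptyset$ after $t$ rounds. If $k>5t/\varepsilon$, the deduced lower bound is still positive. □

## 6 THE LOWER BOUNDS

Throughout, $K=2k$. Let $\Omega$ be a set of worlds of a knowledge-base, and let $\mathcal H$ be a family of functions, each of which has a positive value on $\Omega$. A scaled gamble $g$ is *covered* if, on $\Omega$, either $g\ge0$ or $g\ge ch$ for some $c>0$ and $h\in\mathcal H$. The constant $-1$ is not covered. The members of $\mathcal H$ need not be consequences of the knowledge-base.

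**Lemma 6.1** *Assume that the gambles of $KB$ are covered. Assume also that a scaled gamble of a formula in $\mathcal L$ is covered whenever it dominates, on $\Omega$, a convex combination of at most $K$ members of $\mathcal H$. Then all gambles are covered in every $k$-derivation whose deduced formulas are in $\mathcal L$.*

**Proof.** Use induction along the derivation. By Lemma 2.1, a deduced gamble dominates a nonnegative combination of at most $K$ earlier gambles. On $\Omega$, bound each of these from below by $0$ or by some $ch$. If no term remains, the gamble is nonnegative on $\Omega$. Otherwise, normalize the coefficients and apply the assumption. □

For $KB(n,\alpha,p)$, we take

$$\Omega=\{x\subseteq[n]:|x|\le pn\}.$$

Here $x$ stands for a chosen world of the knowledge-base in which $B_i$ is true exactly for $i\in x$. Such worlds exist by independence. An *up-set* is a family of subsets of $[n]$ that is closed under supersets. Up-sets are not restricted to $\Omega$.

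### 6.1 Deduction

**Theorem 6.2** *Let $q\ge3$ be an integer, $n\ge q^2$, $\alpha=1/(q+1)$, and $p=1/(q-1)$. Then $KB(n,\alpha,p)$ is satisfiable, and its $\varepsilon$-models satisfy $Pr(C)\ge(q-1)(\alpha-\varepsilon)$. However, if $k\le n/(q^4\ln q)$, then every formula $(C|\top)[z,z']$ with a $k$-derivation has $z\le\alpha$.*

**Proof.** Partition $[n]$ into $q$ parts of size at most $\lceil n/q\rceil\le pn$. The uniform distribution on these parts is a model. The bound for $\varepsilon$-models is (2).

Choose the worlds in $\Omega$ so that $C$ is true exactly for $x\ne\emptyset$. Call an up-set $T$ *large* if every partition of $[n]$ into $q$ possibly empty parts has a part in $T$. Let $\mathcal H$ consist of the functions $1_T-\alpha$ with $T$ large. Each up-set $\{x:i\in x\}$ is large, so the gambles of the knowledge-base are covered.

We first show that any $K$ large up-sets have a common member in $\Omega$. Let $\mu$ be the distribution that includes each element independently with probability $1/q$. Each part of a uniformly random ordered partition has distribution $\mu$. Hence $\mu(T)\ge1/q$ for large $T$. Harris' inequality [7] says that, under a product measure, an intersection of up-sets has at least the product of their measures. So the intersection has measure at least $q^{-K}\ge e^{-2n/q^4}$. By Hoeffding's inequality, the complement of $\Omega$ has measure at most $e^{-2n/(q^2(q-1)^2)}$, which is smaller.

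Now let $g$ be a scaled gamble with

$$g\ge f=\sum_j\lambda_j1_{T_j}-\alpha\quad\text{on }\Omega,$$

where $f$ is a convex combination as in Lemma 6.1. Put $T=\{f>0\}$. For any partition into $q$ parts, the values of $\sum_j\lambda_j1_{T_j}$ on the parts add up to at least 1. So some part has $f\ge1/q-\alpha>0$, and $T$ is a large up-set.

At a common member of the $T_j$ in $\Omega$, we have $g\ge1-\alpha$. By (1), it follows that $g\ge1-\alpha$ wherever $g$ is positive, in particular on $T\cap\Omega$. Also $g\ge-\alpha$ on $\Omega$. Hence $g\ge1_T-\alpha$ on $\Omega$, and Lemma 6.1 applies.

Finally, suppose that $1_C-z$ is covered and $z>0$. Then $1_C-z\ge c(1_T-\alpha)$ on $\Omega$ for some $c>0$ and large $T$. Evaluating at $\emptyset$ and at a member of $T\cap\Omega$ gives $z\le c\alpha$ and $c(1-\alpha)\le1-z$. Therefore $z\le\alpha$. □

The case $q=99$ is the example of Section 4.

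### 6.2 Refutation over Conjunctive Events

In the rest of Section 6, the knowledge-base is $KB(n,1/3,1/6)$.

**Theorem 6.3** *If $K\le n/12$, there is no $k$-refutation with provisional results over conjunctive events.*

**Proof.** Choose a world $w$ of the initial taxonomy in which $C$ and all $B_i$ are true, and worlds $w_i$ in which all of these except $B_i$ are true. Represent $x\in\Omega$ by $w\cap\bigcap_{i\notin x}w_i$. On $\Omega$, every conjunctive event is then empty or of the form $\{x:x\supseteq y\}$.

Put $\ell=n/6-K\ge K$. Let $\mathcal H$ consist of

$$h_i=1_{\{x:\,i\in x\}}-\tfrac13\quad(i\in[n])\qquad\text{and}\qquad h_v=1_{\{x:\,x\not\supseteq v\}}-\tfrac13\quad(v\subseteq[n],\ |v|>\ell).$$

Let $g\ge f=\sum_i\lambda_ih_i+\sum_v\nu_vh_v$ as in Lemma 6.1, and let $s=\{i:\lambda_i>0\}$. Since $|s|\le\ell$, we have $s\in\Omega$ and $f(s)=2/3$. So $g\ge2/3$ on $P=\{x\in\Omega:g(x)>0\}$, and $g\ge-1/3$ on $\Omega$. It suffices to find $h\in\mathcal H$ whose positive set in $\Omega$ lies in $P$.

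The set $P$ is defined by a condition $x\supseteq y$, possibly together with a condition $x\not\supseteq v$. If the second condition is present, then $|v|>\ell$. Otherwise, both $v$ and $v\cup s$ would lie in $\Omega\setminus P$, although

$$f(v)+f(v\cup s)\ge\Big(\sum_{v'}\nu_{v'}-\tfrac13\Big)+\Big(\sum_i\lambda_i-\tfrac13\Big)>0.$$

If $y=\emptyset$, then either $P=\Omega$, or we can take $h=h_v$. Otherwise, let $i\in y$. Then $s\setminus\{i\}\notin P$, so $f(s\setminus\{i\})=2/3-\lambda_i\le0$. Hence $f>0$ on all sets containing $i$, and we take $h=h_i$. □

### 6.3 Refutation with Unconditional Formulas

The remaining two bounds share a packing lemma. Put

$$\kappa=16K,\qquad R=(K^2+1)(K+1),$$

and write $\lambda(J)=\sum_{j\in J}\lambda_j$. Since $K\ge2$, we have $15\le R\le2K^3$.

**Lemma 6.4** *Suppose that at most $K$ indices $j$ carry weights $\lambda_j>0$ and real numbers $d_j\le1-1/R$, with $\sum_j\lambda_jd_j\ge0$. Then some set $J$ of indices satisfies*

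$$\sum_{j\in J}e^{-\kappa d_j}\le1\qquad\text{and}\qquad\lambda(J)>\sum_j\lambda_jd_j.$$

**Proof.** Call $\sum_{j\in J}e^{-\kappa d_j}$ the *cost* of $J$. Let $\omega$ be the largest weight of a set of cost at most 1. Every $j$ with $d_j\ge0$ has $\lambda_j\le\omega$. There is such a $j$, so $\omega>0$. Put $\zeta=1/(2KR)$. We split $\sum_j\lambda_jd_j$ into three parts.

The indices with $d_j<\zeta$ contribute at most $K\zeta\omega=\omega/(2R)$.

The set $Q=\{j:d_j>1/4\}$ contributes at most $(1-1/R)\lambda(Q)$. Its cost is at most $Ke^{-4K}\le\zeta$, because $2K^2R\le4K^5\le e^{4K}$.

Let $M=\{j:\zeta\le d_j\le1/4\}$ and $\omega'=\omega-\lambda(Q)\ge0$. A subset of $M$ of cost at most $1-\zeta$ can be joined with $Q$, so it has weight at most $\omega'$. This applies to singletons, since $e^{-\kappa\zeta}\le1/(1+\kappa\zeta)\le1-\zeta$, and to subsets of cost at most $1/2$.

For $0<\delta\le1/4$, divide $\{j\in M:d_j\ge\delta\}$ into as few groups as possible of size at most $\max(1,\lfloor e^{\kappa\delta}/2\rfloor)$. This size limit is at least $e^{\kappa\delta}/4$. So there are at most $1+4Ke^{-\kappa\delta}$ groups, each of weight at most $\omega'$. Integrating over $\delta$ gives

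$$\sum_{j\in M}\lambda_jd_j\le\omega'\Big(\frac14+\frac{4K}\kappa\Big)=\frac{\omega'}2\le\Big(1-\frac1R\Big)\omega'.$$

The three parts add up to at most $(1-1/(2R))\,\omega<\omega$. □

**Theorem 6.5** *If $e^{12K}\le n/6$, there is no $k$-refutation with unconditional provisional results.*

**Proof.** Let $\mathcal H$ consist of the functions $1_T-a$, where $0<a\le1/3$ and $T$ is an up-set with a member of size at most $e^{2\kappa(1/3-a)}$. It covers the gambles of the knowledge-base. By taking a union, any $K$ of these up-sets have a common member of size at most $Ke^{2\kappa/3}\le n/6$.

Let $g\ge\sum_j\lambda_j(1_{T_j}-a_j)$ as in Lemma 6.1, with all $\lambda_j>0$, and put $\bar a=\sum_j\lambda_ja_j$. The scaled gamble $g$ has at most two values. The common member shows that one is at least $1-\bar a$. We may assume that the other is negative and occurs on $\Omega$. Write it as $\beta-\bar a$, where $0\le\beta<\bar a$. Then $g\ge(1-\beta)(1_T-a)$ on $\Omega$, where

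$$T=\Big\{\sum_j\lambda_j1_{T_j}>\beta\Big\},\qquad 0<a=\frac{\bar a-\beta}{1-\beta}\le\bar a-\frac\beta2.$$

Put $d_j=2(a_j-a)\le2/3$. Then $\sum_j\lambda_jd_j\ge\beta$. Take $J$ from Lemma 6.4, and form the union of one smallest member of each $T_j$ with $j\in J$. This union lies in $T$, since $\lambda(J)>\beta$. Its size is at most

$$e^{2\kappa(1/3-a)}\sum_{j\in J}e^{-\kappa d_j}\le e^{2\kappa(1/3-a)}.$$

So $1_T-a\in\mathcal H$, and Lemma 6.1 applies. □

### 6.4 Refutation with Arbitrary Formulas

Conditional formulas are harder to control. Their zero value allows steps that shrink the positive set without weakening the numerical bound. We have to limit the total effect of arbitrarily many such steps.

We generate a family $\mathcal H$ of functions $[T,U,r]$ on the subsets of $[n]$. The initial members have $T=U=\{x:i\in x\}$ and $r=2$. Given at most $K$ members $h_j=[T_j,U_j,r_j]$, positive weights $\lambda_j$ with sum 1, and $\beta\in[0,1)$, put

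$$f=\sum_j\lambda_jh_j,\qquad\bar r=\sum_j\lambda_jr_j,$$

and add the member $[T,U,r]$ with

$$T=\{f>0\},\qquad U=\{f>\beta-1\},\qquad r=\frac{\bar r}{1-\beta}.\tag{3}$$

By induction, $T\subseteq U$ are up-sets containing $[n]$, and $r\ge1$.

**Lemma 6.6** *If $[T,U,r]\in\mathcal H$ and $r\le R$, then $U$ has a member of size at most $r^\kappa$.*

**Proof.** This is clear for initial members. In step (3), put $d_j=1-r_j/r\le1-1/R$, so that $\sum_j\lambda_jd_j=\beta$. Take $J$ from Lemma 6.4. Each $j\in J$ has $d_j\ge0$, and hence $r_j\le R$. By induction, $U_j$ has a member of size at most $r_j^\kappa\le r^\kappa e^{-\kappa d_j}$. The union $x$ of these members has size at most $r^\kappa$, and $f(x)\ge\lambda(J)-1>\beta-1$. □

Define

$$S=R^\kappa,\quad L=S\ln(n+1),\quad c_1=(K^2+1)S,\quad c_2=Kc_1(L+1),\quad\tau=(K+1)c_2.$$

**Lemma 6.7** *For every $[T,U,r]\in\mathcal H$, the up-set $T$ has a member of size at most $\tau$.*

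**Proof.** For a nonempty up-set $X$, let $\operatorname{dist}(y,X)$ be the least size of a set $z$ with $y\cup z\in X$. When $r\le R$, define

$$V=\{y\in U:|y|\le S\},\qquad\Delta=\frac1{|V|}\sum_{y\in V}\operatorname{dist}(y,T).$$

By Lemma 6.6, $V$ is nonempty. Moreover, $\ln|V|\le L$, and $T$ has a member of size at most $\Delta+S$. We prove the lemma by induction, together with the statement

$$r\le R\quad\Longrightarrow\quad\Delta\le c_1\ln|V|+c_2r.\tag{4}$$

For initial members, $T$ contains a singleton and $\Delta=0$. Consider step (3), and write $V_j,\Delta_j$ for the quantities of $h_j$.

*Proof of (4).* Fix $y$ and $j$. Enlarge $y$ so that it lies in $T_j$, and also in every $U_i$ with $\lambda_i\ge\lambda_j/K$. At the resulting set,

$$f\ge\lambda_jr_j-\sum_{i:\,\lambda_i<\lambda_j/K}\lambda_i>0.$$

Therefore

$$\operatorname{dist}(y,T)\le\operatorname{dist}(y,T_j)+\sum_{i:\,\lambda_i\ge\lambda_j/K}\operatorname{dist}(y,U_i).$$

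Multiply by $\lambda_j$ and sum over $j$. The coefficient of $\operatorname{dist}(y,U_i)$ is a sum of at most $K$ weights, each at most $K\lambda_i$. Thus

$$\operatorname{dist}(y,T)\le\sum_j\lambda_jF_j(y),\qquad F_j(y)=\operatorname{dist}(y,T_j)+K^2\operatorname{dist}(y,U_j).$$

Let $\bar F_j$ be the average of $F_j$ over $V$. If $r_j\le R$, then every $y$ satisfies

$$F_j(y)\le(\Delta_j+S)+K^2S=\Delta_j+c_1.\tag{5}$$

We distinguish three cases.

1. If $r_j>R$, the induction hypothesis and $T_j\subseteq U_j$ give $\bar F_j\le(K^2+1)\tau=c_2R\le c_2r_j$.

2. If $r_j\le R$ and $\lambda_j>\beta$, then $f\ge\lambda_j-1>\beta-1$ on $U_j$. So $V_j\subseteq V$. Put $\rho=|V_j|/|V|$. The average of $F_j$ over $V_j$ is $\Delta_j$. Using (5) on $V\setminus V_j$, and then (4) for $h_j$, we get
$$\bar F_j\le\Delta_j+c_1(1-\rho)\le\Delta_j+c_1\ln(1/\rho)\le c_1\ln|V|+c_2r_j.$$

3. If $r_j\le R$ and $\lambda_j\le\beta$, then (5) and (4) for $h_j$ give $\bar F_j\le c_2r_j+c_1(L+1)=c_2r_j+c_2/K$. These indices have total weight at most $K\beta$.

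Summing gives $\Delta\le c_1\ln|V|+c_2(\bar r+\beta)$. Since $r-\bar r=\beta r\ge\beta$, this proves (4).

*Proof of the size bound.* If $\lambda_jr_j\ge1$ for some $j$, then $f\ge1-(1-\lambda_j)>0$ on $T_j$. So $T_j\subseteq T$, and the induction hypothesis applies.

Otherwise, $\bar r<K\le R$. The set $T$ does not depend on $\beta$, and the proof of (4) used only the hypotheses on the $h_j$. We may therefore apply (4) with $\beta=0$. This gives a member of $T$ of size at most $S+c_1L+c_2K\le\tau$. □

**Theorem 6.8** *If $K^{132K}\ln(n+1)\le n/6$, there is no $k$-refutation, even with arbitrary probabilistic formulas as provisional results.*

**Proof.** Since $R\le K^4$, we have $S\le K^{64K}$, and

$$K\tau=K^2RS(L+1)\le2K^6S^2\ln(n+1)\le n/6.$$

By Lemma 6.7, the positive sets of any $K$ members of $\mathcal H$ thus have a common member in $\Omega$. The initial members cover the gambles of the knowledge-base.

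Let $g\ge f=\sum_j\lambda_jh_j$ as in Lemma 6.1. We may assume that $g$ has a negative value on $\Omega$. Since $f\ge-1$, this value is $\beta-1$ for some $\beta\in[0,1)$. Form $[T,U,r]$ by (3).

At a common member of the $T_j$ in $\Omega$, we have $g\ge\bar r$. By (1), it follows that $g\ge\bar r$ on $T\cap\Omega$. On $U\cap\Omega$, we have $g>\beta-1$, and hence $g\ge0$, again by (1). So $g\ge(1-\beta)[T,U,r]$ on $\Omega$, and Lemma 6.1 applies. □

**Proof of Theorem 3.1.** Theorem 5.2 uses no provisional results, and it also applies to the formula $(\bot|\top)[1,1]$. It gives all the $O(b)$ entries. Theorem 5.3 gives the other two upper bounds.

For the lower bounds, build the knowledge-bases of Section 4 on the given taxonomy, with $n=b-1$. Theorem 6.2 with $q=4$ gives the deduction column, since $3(1/5-\varepsilon)\ge9/40>1/5$. The knowledge-base $KB(n,1/3,1/6)$ is $\varepsilon$-unsatisfiable, so Theorems 6.3, 6.5, and 6.8 give the refutation column. □

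## 7 DISCUSSION

For linear programming, deducing a bound and refuting its opposite are essentially the same task. For inference rules, they are not. Suppose that $KB$ $\varepsilon$-entails $(F|\top)[z,1]$, where $F$ is conjunctive, and let $0\le z'<z-\varepsilon$. Adding $(F|\top)[0,z']$ makes $KB$ $\varepsilon$-unsatisfiable, so Theorem 5.3 applies. In the example of Section 4, rules with $O(\log n/\log\log n)$ premises refute $Pr(C)\le0.97$. Deducing even $Pr(C)\ge0.02$ needs $\Omega(n)$ premises.

Our tolerance is absolute: it widens the interval for $Pr(H|G)$ by $\varepsilon/Pr(G)$. One might prefer to widen it by $\varepsilon$, however rare $G$ is. With that notion, no bound in terms of breadth exists for deduction.

**Theorem 7.1** *For every $n\ge10$, there is a satisfiable knowledge-base with $n$ probabilistic formulas and a taxonomy of breadth at most 4 that has the following properties. It entails $(Z|\top)[0,9/n]$ even after all intervals are widened by $1/4$. Every $k$-derivation of this formula from the original knowledge-base has $2k\ge n^{1/15}$.*

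**Proof.** Take $Z\to B_i$ and $(Z|B_i)[0,1/2]$ for $i\in[n]$, and let any four distinct $B_i$ imply $Z$. The worlds are the sets $x\subseteq[n]$ with $|x|\le3$, in which $Z$ is false, and the world $w^*$ in which everything is true. The breadth is at most 4, and the point mass on $\emptyset$ is a model. The widened formulas give $Pr(B_i\wedge\neg Z)\ge Pr(Z)/3$. Summing over $i$ yields $Pr(Z)\le9/n$.

Let $\Omega$ be the set of all these worlds, $K=2k$, and $\gamma=1-1/(5\ln K)\ge1/2$. We have

$$\sigma^\gamma\le\max\big(1/K,\ \sigma(2-\sigma)\big)\qquad(0\le\sigma\le1).\tag{6}$$

This is clear for $\sigma\le K^{-2}$. On $[K^{-2},1]$, the convex function $\sigma^{\gamma-1}$ is at most $2-\sigma$, because this holds at both endpoints.

For nonempty $s\subseteq[n]$, let $h_s(w^*)=-|s|^\gamma$. Let $h_s(x)$ be 1 if $x$ meets $s$, and 0 otherwise. These functions cover the gambles of the knowledge-base.

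Let $g\ge\sum_j\lambda_jh_{s_j}$ as in Lemma 6.1, with all $\lambda_j>0$. Put $s=\bigcup_js_j$ and $\sigma_j=|s_j|/|s|$. Then $g\ge0$ on all $x$, and by (1), $g$ has one positive value $c$ on all $x$ that meet $s$. Form a random $x$ from two independent uniform elements of $s$ and one element of a uniformly chosen $s_j$. By (6), it meets each $s_j$ with probability at least $\sigma_j^\gamma$. Hence $c\ge\sum_j\lambda_j\sigma_j^\gamma$, and so $g(w^*)\ge-c|s|^\gamma$. Thus $g\ge ch_s$, and Lemma 6.1 applies.

If $(Z|\top)[0,u]$ is derived with $u<1$, then $u-1_Z\ge ch_s$ for some $c>0$ and $s$. This gives $c\le u$ and $1-u\le cn^\gamma$, so $u\ge n^{-\gamma}/2$. For $u=9/n$, we obtain $n^{1-\gamma}\le18<e^3$, and hence $K\ge n^{1/15}$. □

Three further limits should be noted. First, the lower bounds in Theorem 3.1 add taxonomic formulas to the given taxonomy. We do not know whether they hold for every taxonomy when only probabilistic formulas may be added. Second, they concern provisional results that are interval bounds. With arbitrary linear inequalities, as in [4], the sum in Lemma 2.1 can be formed two premises at a time. Complete axiomatizations with schemes of unbounded size, as in [8], are not affected either. Third, we measure the number of premises only. We make no claim about running time, and we have not optimized the constants.

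## 8 SUMMARY AND CONCLUSIONS

For a fixed additive tolerance $0<\varepsilon\le1/8$, we determined up to constant factors how many premises sound rules need on the conjunctive knowledge-bases that extend a given taxonomy. The taxonomy enters only through its breadth.

For direct deduction, the pessimistic conclusion of [12] survives propositional events, unlimited iteration, and approximation: the number of premises must be linear in the breadth. For refutation, the computation can be divided, and the optimal number is $\Theta(\log b/\log\log b)$. Thus, allowing a single assumption that is to be refuted can reduce the required size of inference rules exponentially.
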